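\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Err}{\mathcal{E}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}

\title{Dimension-free error bounds for convex networks with log-concave inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the approximation of a convex function on $\R^d$ by the maximum, or the LogSumExp with parameter $\lambda$, of $n$ affine functions. For every log-concave input distribution, we improve both terms of the error bound of Lemaire, Pag\`es and Yeo. The smoothing term $\log(n)/\lambda$ becomes $2\sqrt d/\lambda$. For an $\alpha$-H\"older gradient, the rate $n^{-(1+\alpha)/d}$ becomes $d^{-1/2}n^{-2/d}$, with an absolute constant, once $n$ is exponential in $d$. The powers of $d$ are optimal, and the factor $d^{-1/2}$ cannot be reached with tangent hyperplanes. For Gaussian inputs we obtain a bound valid for every $n$ and every covariance. In particular, the worst-case error for convex Lipschitz functionals of Brownian motion has exact order $1/\log n$, whereas quantization gives $1/\sqrt{\log n}$.
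\end{abstract}

\section*{Introduction}

Many quantities of interest in finance are convex functions of a large number of risk factors, and several neural architectures preserve this convexity \cite{AXK,CGP,LPY}. The \emph{Convex Network} of Lemaire, Pag\`es and Yeo \cite{LPY} returns the maximum of $n$ affine functions, or its \emph{LogSumExp} regularization with parameter $\lambda$. Their main result \cite[Theorem 1.3]{LPY} concerns convex functions with $\alpha$-H\"older gradient. For $r\le 2/(1+\alpha)$, it bounds the $\mathbb L^r(\mu)$-error by
\begin{equation}\tag{I}\label{old}
[\nabla f]_\alpha\, e_{2,n}(\mu)^{1+\alpha}+\frac{\log n}{\lambda}
\ \le\ C_{d,\delta}\,[\nabla f]_\alpha\,\sigma_{2+\delta}(\mu)^{1+\alpha}\,n^{-\frac{1+\alpha}d}+\frac{\log n}\lambda ,
\end{equation}
where $e_{2,n}(\mu)$ is the quadratic quantization error of the input distribution $\mu$.

\emph{Tangent hyperplanes} are behind this bound and the classical ones. The constructions of Dudley \cite{Dud} and of Bronshtein and Ivanov \cite{BI} give the rate $n^{-2/d}$ on compact sets without smoothness (see also \cite{BGS}). Boutoille and Pag\`es \cite{BP} prove a Zador theorem for Bregman divergences, which gives the exact asymptotics of tangent approximation for smooth functions. Park and Kim \cite{PK} treat Sobolev norms. However, for $f(x)=|x|^2/2$ and the standard Gaussian distribution $\gamma_d$, any maximum of $n$ affine minorants has mean error at least $\frac12e_{2,n}(\gamma_d)^2\ge\frac d2n^{-2/d}$, by Shannon's rate-distortion bound. No choice of tangent hyperplanes removes this factor $d$.

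\emph{Hyperplanes in arbitrary position} are known to do better in some cases. In the approximation of convex bodies by polytopes, a factor of the order of the dimension is gained for the Euclidean ball \cite{LSW,Kur} (see also \cite{GHK}), and for a fixed smooth body as $n\to\infty$ \cite{Lud,GW}. Related savings for particular sets under the Gaussian measure appear in \cite{DNS}. We know of no published bound of this kind that is uniform over convex functions.

This paper provides one for all \emph{log-concave} distributions. These include Gaussian laws, and the uniform law on a cube that is used for training in \cite{LPY}. We prove three results. First, the term $\log(n)/\lambda$ can be replaced by $2\sqrt d/\lambda$, by changing only the biases of the network. Second, the tangent bound can be divided by $\sqrt d$. Third, these powers of $d$ are optimal. For $\mu=\gamma_d$, $[\nabla f]_\alpha=1$ and all $n$ and $d$, the bounds compare as follows, up to absolute constants:
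\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
 & Maximum & Extra term for LogSumExp\\ \hline
Quantization \cite{LPY} & $d^{(1+\alpha)/2}\,n^{-(1+\alpha)/d}$ & $\log(n)/\lambda$\\
Dudley's construction (Proposition \ref{tangent}) & $d^{(1+\alpha)/2}\,n^{-2/d}$ & $\log(n)/\lambda$\\
This paper & $d^{\alpha/2}\,n^{-2/d}$ & $\sqrt d/\lambda$\\ \hline
\end{tabular}
\end{center}
Our upper bounds hold in every $\mathbb L^r$ with $r<\infty$, so they cover the quadratic training loss. They also allow $\alpha=0$, that is, nonsmooth Lipschitz functions. Unlike \eqref{old}, they assume log-concavity, and we show that the gain of $\sqrt d$ fails for general distributions.

The main new idea is to raise the temperature $1/\lambda$ continuously while the biases follow a differential equation. The speed at which the network moves is then controlled by the concentration of information for log-concave densities \cite{BM,FMW}. At positive temperature most units can be discarded. This second step combines known tools: Minty's parametrization \cite{Min}, the soft covering argument of information theory \cite{HV}, and the Gumbel-max identity.

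Section \ref{s1} contains the error bounds and their optimality. Section \ref{s2} gives two consequences for options. The published results that we use are stated in Appendix \ref{app}.

\medskip
\noindent\textbf{\textsl{Notations}.}
$\bullet$ $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and inner product, $\|\cdot\|_r$ is the $\mathbb L^r$-norm, and $\KL$ is the relative entropy.

\noindent$\bullet$ $C$ and $c$ are positive absolute constants, and $C_r$ depends on $r$ only. They may change from line to line.

\noindent$\bullet$ For $X\sim\mu$, we put $\sigma_q(\mu)=\inf_a\|X-a\|_q$ and $\sigma=\sigma_2(\mu)$. The eigenvalues of the covariance matrix $\Sigma$ are $s_1^2\ge\dots\ge s_d^2$, so that $\sigma^2=\sum_js_j^2$. We call $\mu$ log-concave if it has a log-concave density on $\R^d$.

\noindent$\bullet$ For a convex $f:\R^d\to\R$, $\nabla f$ is a Borel selection of subgradients. For $\alpha\in[0,1]$, we put $[\nabla f]_\alpha=\sup_{x\ne y}|\nabla f(x)-\nabla f(y)|/|x-y|^\alpha$. If $f$ is $L$-Lipschitz, then $[\nabla f]_0\le2L$.

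\section{Convex networks with log-concave inputs}\label{s1}

\subsection{Architecture and smoothing}

Given affine functions $\ell_i(x)=\langle w_i,x\rangle+b_i$, $1\le i\le n$, called \emph{units}, the two networks are
\[
f_n^{\max}(x;w,b)=\max_{i\le n}\ell_i(x),\qquad
f_n^{\lambda}(x;w,b)=\frac1\lambda\log\sum_{i=1}^ne^{\lambda\ell_i(x)} .
\]
The additional linear layers of \cite{LPY} do not change these classes. As in that paper, $\Err_{r,\mu}(f,f_n^{\max})$ and $\Err_{r,\mu}(f,f_n^\lambda)$ are the infima over $(w,b)$ of the $\mathbb L^r(\mu)$-distances to $f$. They do not change when an affine function is added to $f$. We state the theorems for $r\ge2$; the upper bounds for smaller $r$ follow by Jensen's inequality.

We call $T=1/\lambda$ the \emph{temperature}. To a network $g=f_n^\lambda(\cdot\,;w,b)$ we attach the weights
\[
\pi_i(x)=e^{(\ell_i(x)-g(x))/T},\qquad p_i=\int\pi_i\,d\mu>0,
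\]
and a random pair $(X,I)$ with $X\sim\mu$ and $\P(I=i\mid X)=\pi_i(X)$. Since $g$ is convex, each $\pi_i$ is log-concave.

\begin{theorem}[Cost of smoothing]\label{smooth}
Let $\mu$ be log-concave. For all $n$, $w$, $b$ and $\lambda>0$,
\begin{equation}\label{sameslopes}
\inf_{\tilde b\in\R^n}\big\|f_n^\lambda(\cdot\,;w,\tilde b)-f_n^{\max}(\cdot\,;w,b)\big\|_{\mathbb L^2(\mu)}\le\frac{2\sqrt d}\lambda .
\end{equation}
Consequently, for every $f\in\mathbb L^2(\mu)$,
\[
\Err_{2,\mu}(f,f_n^\lambda)\le\Err_{2,\mu}(f,f_n^{\max})+\frac{2\sqrt d}{\lambda}.
\]
Both inequalities hold in $\mathbb L^r(\mu)$, $2\le r<\infty$, with $Cr\sqrt d$ in place of $2\sqrt d$.
\end{theorem}

\begin{proof}
Fix $0<T_0<1/\lambda$. For $T\in[T_0,1/\lambda]$, let $g_T=f_n^{1/T}(\cdot\,;w,b(T))$, where $b(T_0)=b$ and
\begin{equation}\label{ode}
b_i'(T)=\frac1{p_i}\int\pi_i\log\pi_i\,d\mu=\E\big[\log\pi_I(X)\,\big|\,I=i\big].
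\end{equation}
Here $\pi_i$, $p_i$ and $I$ are those of $g_T$. The right-hand side is continuous in $(T,b(T))$, by dominated convergence. Applying Jensen's inequality twice, we get
\[
0\le-\frac1{p_i}\int\pi_i\log\pi_i\,d\mu\le-\log p_i\le-\int\log\pi_i\,d\mu
\le\log n+\frac2{T_0}\Big(\max_j|w_j|\,\E|X|+|b(T)|\Big).
\]
The growth is thus at most linear, and \eqref{ode} has a solution on the whole interval.

Differentiating the definition of $g_T$ gives $\partial_Tg_T=\sum_i\pi_i\,(b_i'-\log\pi_i)$. In other words,
\[
\partial_Tg_T(X)=-\E[U\mid X],\qquad U=\log\pi_I(X)-\E[\log\pi_I(X)\mid I],
\]
so that $\|\partial_Tg_T\|_r\le\|U\|_r$.

Let $\varphi$ be the density of $\mu$. Given $I=i$, the vector $X$ has the density $\varphi_i=\pi_i\varphi/p_i$, which is log-concave. Moreover,
\[
U=\big(\log\varphi_I(X)-\E[\log\varphi_I(X)\mid I]\big)-\big(\log\varphi(X)-\E[\log\varphi(X)\mid I]\big).
\]
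By Theorem \ref{varent}, applied to each $\varphi_i$, the first bracket has $\mathbb L^2$-norm at most $\sqrt d$. The second has second moment at most $\operatorname{Var}\log\varphi(X)\le d$. Hence $\|U\|_2\le2\sqrt d$.

In $\mathbb L^r$, the second bracket has norm at most $2\|\log\varphi(X)-\E\log\varphi(X)\|_r$, and the same theorem gives $\|U\|_r\le Cr\sqrt d$.

We integrate in $T$ by Minkowski's inequality. Since $|g_{T_0}-f_n^{\max}(\cdot\,;w,b)|\le T_0\log n$, letting $T_0\to0$ completes the proof.
\end{proof}

\subsection{Approximation of convex functions}

The following theorem is our main result. We set $K=1600$ and make no attempt to optimize constants.

\begin{theorem}[$\mathbb L^r(\mu)$-approximation]\label{main}
Let $\mu$ be log-concave, $2\le r<\infty$ and $\alpha\in[0,1]$. Let $f:\R^d\to\R$ be convex with $[\nabla f]_\alpha<\infty$.
\begin{enumerate}
\item[(a)] If $\varepsilon>0$ and $n\ge K^d\prod_{j=1}^d(1+s_j/\varepsilon)^{1/2}$, then
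$\Err_{r,\mu}(f,f_n^{\max})\le C_r[\nabla f]_\alpha\,\sigma^\alpha\varepsilon$.
\item[(b)] If $n\ge(2K)^d$, then
\[
\Err_{r,\mu}(f,f_n^{\max})\le\frac{C_r}{\sqrt d}\,[\nabla f]_\alpha\,\sigma^{1+\alpha}\,n^{-2/d}.
\]
\item[(c)] If $\mu$ is Gaussian, then for every $n\ge1$,
\[
\Err_{r,\mu}(f,f_n^{\max})\le C_r[\nabla f]_\alpha\,\sigma^\alpha\max_{1\le k\le d}\Big(\frac{s_1\cdots s_k}{n^2}\Big)^{1/k}.
\]
For $\mu=\gamma_d$, the right-hand side is $C_r[\nabla f]_\alpha\,d^{\alpha/2}n^{-2/d}$.
\item[(d)] Each of these bounds holds for $\Err_{r,\mu}(f,f_n^\lambda)$ after adding $Cr\sqrt d/\lambda$, or $2\sqrt d/\lambda$ if $r=2$.
\end{enumerate}
\end{theorem}

\begin{remark}
If $\Sigma$ is the identity and $f$ is $L$-Lipschitz, the bound in (b) is $C_rLn^{-2/d}$, with no dimensional factor. The theorem also extends to any law $\nu$ with $d\nu/d\mu\in\mathbb L^2(\mu)$, since $\Err_{r,\nu}\le\|d\nu/d\mu\|_2^{1/r}\Err_{2r,\mu}$.
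\end{remark}

The proof starts from a very large number of tangent hyperplanes, raises the temperature by Theorem \ref{smooth}, and keeps a random sample of the units. The size of the sample is governed by the following notion.

\begin{definition}
A Borel set $\Gamma\subset\R^d\times\R^d$ is an \emph{$\eta$-cell} if $\langle x-x',w-w'\rangle\le\eta$ for all $(x,w),(x',w')\in\Gamma$.
\end{definition}

We use three elementary facts.
\begin{itemize}
\item[(F1)] If $(x,\nabla f(x))$ and $(x',\nabla f(x'))$ lie in one $\eta$-cell, the tangent hyperplane at $x'$ has error at most $\eta$ at $x$. Indeed, by convexity this error is at most $\langle x-x',\nabla f(x)-\nabla f(x')\rangle$.
\item[(F2)] Let $D$ be a positive diagonal matrix and $z(x,w)=D^{-1}x+Dw$. The preimage under $z$ of a Borel set of diameter at most $2\rho$ is a $\rho^2$-cell, because $4\langle u,v\rangle\le|u+v|^2$.
\item[(F3)] An ellipsoid with semi-axes $a_j$ is covered by at most $3^d\prod_j(1+a_j/\rho)$ balls of radius $\rho$. Indeed, its $\rho/2$-neighbourhood lies in the ellipsoid with semi-axes $\sqrt2(a_j+\rho/2)$, and one compares volumes for a maximal $\rho$-separated subset.
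\end{itemize}

\begin{lemma}[Sampling the units]\label{sample}
Let $g$ be a LogSumExp network of temperature $T$, with any number of units. Let $S$ be a Borel set such that $S\times\{w_i\}_i$ is covered by at most $m$ $\eta$-cells. For every $n\ge1$ there is a random maximum $\hat g$ of $n$ affine functions, independent of $X\sim\mu$, such that
\[
\hat g(X)=g(X)+T\xi+T\log Z .
\]
Here $\xi$ has the standard Gumbel law, $Z>0$, $\E Z=1$, and
\[
\P(X\in S,\ Z<1/4)\le18\,(Q/n)^{1/3},\qquad Q=m\,e^{\eta/(2T)} .
\]
\end{lemma}

\begin{proof}
Put $R_i(x)=\pi_i(x)/p_i$ and $M=n^{2/3}Q^{1/3}$. We first bound $\beta=\P(X\in S,\ R_I(X)>M)$. We may assume that the cells are disjoint.

Let $(X',I')$ be an independent copy of $(X,I)$. Consider the event that both pairs satisfy the condition defining $\beta$, and that $(X,w_I)$ and $(X',w_{I'})$ lie in the same cell. By the Cauchy--Schwarz inequality, its probability is at least $\beta^2/m$. On this event,
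\[
R_{I'}(X)R_I(X')=R_I(X)R_{I'}(X')\,e^{-\langle X-X',w_I-w_{I'}\rangle/T}\ge M^2e^{-\eta/T}.
\]
Since $I'$ is independent of $X$ and has law $(p_i)$, we have $\E R_{I'}(X)=1$. Likewise $\E R_I(X')=1$. Thus $\E\sqrt{R_{I'}(X)R_I(X')}\le1$, and Markov's inequality gives $\beta^2\le Q/M$.

Now draw $I_1,\dots,I_n$ with law $(p_i)$ and standard Gumbel variables $\xi_1,\dots,\xi_n$, independently of each other and of $X$. Set
\[
\hat g=\max_{k\le n}\big[\ell_{I_k}-T\log(np_{I_k})+T\xi_k\big],\qquad Z=\frac1n\sum_{k=1}^nR_{I_k}(X).
\]
For fixed numbers $a_k$, the variable $\max_k(a_k+\xi_k)-\log\sum_ke^{a_k}$ is standard Gumbel, as one sees by multiplying distribution functions. This gives the stated representation, and $\E Z=1$.

Let $u(x)=\sum_i\pi_i(x)\mathbf 1_{\{R_i(x)>M\}}$. Then $\P(X\in S,\ u(X)>1/2)\le2\beta$. Delete from $Z$ the terms with $R_{I_k}(X)>M$. Given $X$, what remains has mean $1-u(X)$ and variance at most $M/n$. If $u(X)\le1/2$, Chebyshev's inequality therefore gives $\P(Z<1/4\mid X)\le16M/n$. Finally, $2\beta+16M/n\le18(Q/n)^{1/3}$.
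\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We may assume that $\mu$ is centered, $\Sigma$ is diagonal, $[\nabla f]_\alpha\le1$ and $\nabla f(0)=0$.

\medskip\noindent(a) Put
\[
\theta(x)=\frac{|\Sigma^{-1/2}x|}{\sqrt d},\qquad S_t=\{\theta\le t\},\qquad
m(\varepsilon)=18^d\prod_{j=1}^d\big(1+\sqrt{s_j/\varepsilon}\big).
\]

\emph{Step 1: for $t\ge1$, the set $S_t\times\nabla f(S_t)$ is covered by at most $m(\varepsilon)$ $\eta$-cells, with $\eta=9t^2\sqrt d\,\sigma^\alpha\varepsilon$.}

The ellipsoid $S_t$ has semi-axes $t\sqrt d\,s_j$. By (F3) and the arithmetic-geometric mean inequality, it is covered by at most $3^d\prod_j(1+\sqrt d\,s_j/\sigma)\le6^d$ balls of radius $t\sigma$. Hence $\nabla f(S_t)$ is covered by $6^d$ balls of radius $(2t\sigma)^\alpha\le2t\sigma^\alpha$.

Take $D_{jj}^2=\sqrt d\,s_j\sigma^{-\alpha}$ in (F2). The map $z$ sends $S_t\times\nabla f(S_t)$ into a union of $6^d$ ellipsoids with semi-axes $3t(\sqrt d\,\sigma^\alpha s_j)^{1/2}$. Applying (F3) with $\rho=3t(\sqrt d\,\sigma^\alpha\varepsilon)^{1/2}$ proves the claim.

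\emph{Step 2: there is a maximum $h\le f$ of at most $4m(\varepsilon)$ tangent hyperplanes with}
\begin{equation}\label{net}
\|f-h\|_{2r}\le C_r\,d\,\sigma^\alpha\varepsilon .
\end{equation}

Let $a=\sqrt{s_1/\varepsilon}$, and let $J\ge0$ be the least integer with $2^J\ge a$. Note that $J\le a$. For $0\le j\le J$, use Step 1 with $t=2^j$ and with $4^j\varepsilon$ in place of $\varepsilon$. By (F1), at most $m(4^j\varepsilon)$ tangent hyperplanes give an error at most $9\cdot16^j\sqrt d\,\sigma^\alpha\varepsilon$ on $S_{2^j}$. Their total number is at most
\[
m(\varepsilon)\sum_{j=0}^J\frac{1+2^{-j}a}{1+a}\le3m(\varepsilon).
\]
We add the tangent hyperplane at $0$. If $\theta(x)>2^J$, its error at $x$ is at most
\[
|x|^{1+\alpha}\le d\,\sigma^\alpha s_1\theta(x)^2\le d\,\sigma^\alpha\varepsilon\,\theta(x)^4 .
\]
Altogether $0\le f-h\le144\,d\,\sigma^\alpha\varepsilon\,(1+\theta^4)$ on $\R^d$, and \eqref{net} follows from Theorem \ref{paouris}.

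\emph{Step 3: construction of the network.}
Let $C_0$ be the constant of Theorem \ref{paouris}, and put
\[
S=S_{C_0},\qquad\eta=9C_0^2\sqrt d\,\sigma^\alpha\varepsilon,\qquad T=\eta/d .
\]
Then $\mu(S^c)\le e^{-\sqrt d}$. By compactness, there is a maximum $g_0\le f$ of finitely many tangent hyperplanes at points of $S$ such that $f-g_0\le T$ on $S$. Theorem \ref{smooth} gives a LogSumExp network $g$ of temperature $T$, with the same slopes, such that
\[
\|g-g_0\|_r\le C_r\sqrt d\,T .
\]
This bound does not depend on the number of units of $g_0$.

The slopes of $g$ belong to $\nabla f(S)$. By Step 1, Lemma \ref{sample} applies with $Q=m(\varepsilon)e^{d/2}$. We sample $\lceil e^{4d}m(\varepsilon)\rceil$ units. The event $B=\{X\notin S\}\cup\{Z<1/4\}$ then has probability at most $e^{-\sqrt d}+18e^{-d}\le19e^{-\sqrt d}$.

The network is $F=\max(\hat g,h)$. Its number of units is at most
\[
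(e^{4d}+5)\,m(\varepsilon)\le(60\cdot18\sqrt2)^d\prod_j(1+s_j/\varepsilon)^{1/2}\le n .
\]

\emph{Step 4: the error.}
All functions are evaluated at $X$. Since $h\le f$ and $g_0\le f$,
\[
F-f\le(\hat g-g_0)_+\le|g-g_0|+T|\xi|+T(\log Z)_+ .
\]
Outside $B$, we have $f-F\le f-\hat g\le T+|g-g_0|+T|\xi|+T\log4$. On $B$, we have $f-F\le f-h$. Since $\P(\log Z>t)\le e^{-t}$, H\"older's inequality and \eqref{net} give
\begin{equation}\label{final}
\|f-F\|_r\le\|g-g_0\|_r+C_rT+C_r\,d^{3/2}\,T\,e^{-\sqrt d/(2r)}\le\|g-g_0\|_r+C_rT .
\end{equation}
This is at most $C_r\sqrt d\,T\le C_r\sigma^\alpha\varepsilon$. The norm includes the randomness of $\hat g$, so by Fubini's theorem some realization of $F$ satisfies the same bound in $\mathbb L^r(\mu)$.

\medskip\noindent(b) Take $\varepsilon=2K^2\sigma d^{-1/2}n^{-2/d}$. Since $n^{2/d}\ge4K^2$,
\[
\prod_j(1+s_j/\varepsilon)\le\Big(1+\frac\sigma{\varepsilon\sqrt d}\Big)^d\le\frac{n^2}{K^{2d}},
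\]
and (a) applies.

\medskip\noindent(c) Let $s_*$ be the maximum in the statement and $\varepsilon=2K^2s_*$. Let $k$ be the number of indices $j$ with $s_j>\varepsilon$, and let $\bar f$ be the average of $f$ over the last $d-k$ coordinates. It is convex, with $[\nabla\bar f]_\alpha\le1$. Proposition \ref{pisier}, applied to those coordinates, gives
\[
\|f-\bar f\|_r\le C_r\,\varepsilon\,\big\||X|^\alpha\big\|_r\le C_r\sigma^\alpha\varepsilon .
\]
If $k=0$, then $\bar f$ is constant and we are done. Otherwise
\[
K^k\prod_{j\le k}(1+s_j/\varepsilon)^{1/2}\le\prod_{j\le k}(s_j/s_*)^{1/2}\le n,
\]
and (a) applies to $\bar f$ in dimension $k$.

\medskip\noindent(d) This follows from Theorem \ref{smooth}.
\end{proof}

\subsection{Optimality in the dimension}

\begin{theorem}[Lower bound]\label{lower}
Let $d\ge2$, $n\ge1$ and $\alpha\in[0,1]$. There is a convex $f$ with $[\nabla f]_\alpha\le1$ such that, for every $\lambda>0$,
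\[
\min\big\{\Err_{2,\gamma_d}(f,f_n^{\max}),\ \Err_{2,\gamma_d}(f,f_n^\lambda)\big\}\ge c\,d^{\alpha/2}\,n^{-C/d}.
\]
For $\alpha=0$, the function $f$ can be taken $1$-Lipschitz.
\end{theorem}

\begin{remark}[What is sharp]
For each fixed $A>1$ and $n=\lceil A^d\rceil$, the worst-case error under $\gamma_d$ has exact order $d^{\alpha/2}$. The powers of $d$ in Theorem \ref{main}(b) and (c) are therefore optimal. For fixed $d$ and $n\to\infty$, it is classical that the rate $n^{-2/d}$ is optimal for maxima of affine functions (see \cite{Lud,BGS}). We do not prove the lower bound with $C=2$ for all $n$ and $d$ at once.

The order $\sqrt d$ in \eqref{sameslopes} is optimal too. Suppose that \eqref{sameslopes} holds for $\gamma_d$ with $\Lambda_d$ in place of $2\sqrt d$. Then \eqref{final}, with $\alpha=0$ and $\varepsilon=1$, gives the error $C(\Lambda_d+1)/\sqrt d$ with $(2K)^d$ units. Theorem \ref{lower} forces $\Lambda_d+1\ge c\sqrt d$.

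Finally, (b) needs a threshold exponential in $d$. Take a Gaussian law with $k=2+\lfloor\log n\rfloor\le d$ unit variances and negligible other variances. For $\alpha=0$, Theorem \ref{lower} in dimension $k$ gives an error at least $c$, while the bound in (b) is at most $C\sqrt{k/d}$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{lower}]
Let $m=\lfloor d/2\rfloor$. Freezing a coordinate of a network gives a network of the same type, so we may work with a standard Gaussian pair $(x,y)\in\R^m\times\R^m$. A maximum is a uniform limit of LogSumExp networks with the same units, so it suffices to treat the latter.

\emph{Step 1: the target.}
There are symmetric $m\times m$ matrices $A_1,\dots,A_m$, with entries $\pm1/(4m)$, such that
\begin{equation}\label{tensor}
\Big|\sum_kv_k\langle A_ku,u'\rangle\Big|\le\frac C{\sqrt m}|u||u'||v|\qquad(u,u',v\in\R^m).
\end{equation}
Indeed, choose the signs on and above the diagonals independently. For fixed unit vectors $u=u'$ and $v$, Hoeffding's inequality shows that the left-hand side exceeds $t/\sqrt m$ with probability at most $2e^{-4t^2m}$. A union bound over two $1/8$-nets of the sphere, each of size at most $17^m$, and the symmetry of the $A_k$ give \eqref{tensor}.

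Put $q_k(x)=\langle A_kx,x\rangle-\tr A_k$. Then $\E q_k=0$, $\E q_k^2=1/8$ and $\E q_k^4\le15/64$. Let $\chi(x)=\chi_0(|x|^2/m)$, where $\chi_0$ is a fixed smooth function with values in $[0,1]$, equal to $1$ on $[0,60]$ and to $0$ on $[61,\infty)$. For a number $\omega\ge2$ to be chosen, put $\kappa=\omega^{-2}$ and
\[
H(x,y)=\chi(x)\chi(y)\sum_k\sin(q_k(x))\sin(\omega y_k),\qquad
\Psi(x,y)=\sum_kq_k(x)\sin(\omega y_k).
\]

By \eqref{tensor}, the Jacobian of $(q_k)_k$ has operator norm at most $C$ on the support of $\chi$. So does $\sum_kv_kA_k$ whenever all $|v_k|\le1$. Hence, as a function of $(x,\omega y)$, the sum in $H$ is bounded there by $m$, its gradient by $C\sqrt m$, and its Hessian by $C$. Also $|\nabla\chi|\le C/\sqrt m$ and $\|\nabla^2\chi\|\le C/m$. It follows that $|\nabla H|\le C\omega\sqrt m$, and that the second derivative of $H$ in a direction $(u,v)$ is at most $C(|u|^2+\omega^2|v|^2)$ in absolute value.

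The convex function $\psi(x)=(m^2+m|x|^2)^{1/2}$ has gradient bounded by $\sqrt m$. The eigenvalues of its Hessian are at most $1$, and at least $62^{-3/2}$ on the support of $\chi$. Thus, for a large absolute constant $C_1$, the function
\[
f(x,y)=C_1\big(\kappa\psi(x)+\psi(y)\big)+\kappa H(x,y)
\]
is convex, with $\|\nabla^2f\|\le C$, $|\nabla f|\le C\sqrt m$ and $0\le\Delta_xf\le C\kappa m$. In particular $[\nabla f]_\alpha\le Cm^{(1-\alpha)/2}$.

The function $\Psi$ is orthogonal to functions of $x$ alone and of $y$ alone, and $\|\Psi\|_2^2\le m/8$. Using $\P(\chi\ne1)\le1/60$ and $t\sin t\ge t^2-t^4/6$, we get
\[
\E[\chi\,q_k\sin q_k]\ge\tfrac18-\tfrac1{16}-\tfrac5{128}=\tfrac3{128},\qquad\E[\chi(y)\sin^2(\omega y_k)]\ge\tfrac13 .
\]
The cross terms in $\E[H\Psi]$ vanish by parity in $y$. Therefore $\E[f\Psi]\ge\kappa m/128$.

\emph{Step 2: decomposition of the network.}
Suppose that a LogSumExp network $g$ with $n$ units satisfies $\|f-g\|_2\le\kappa\sqrt m/128$. Then
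\begin{equation}\label{corr}
\E[g\Psi]\ge\kappa m/256 .
\end{equation}
Let $\varrho(y)=\E_x[\Delta_xg]=\E_x[(|x|^2-m)g]\ge0$. Comparing $g$ with $f$ gives $\|\varrho\|_2\le M:=C\kappa m$.

Let $u_{ij}$ be the $x$-component of $w_i-w_j$. Then
\[
\nabla_x^2g=\frac\lambda2\sum_{i,j}\pi_i\pi_j\,u_{ij}u_{ij}^\top .
\]
Put $a_{ij}=\frac\lambda2|u_{ij}|^2\,\E[\pi_i\pi_j]$, and discard the pairs with $a_{ij}=0$. Let $\nu_{ij}$ be the $y$-marginal of the probability measure proportional to $\pi_i\pi_j\gamma_{2m}$. It is log-concave. We have $\sum a_{ij}\nu_{ij}=\varrho\,\gamma_m$, and hence $\sum a_{ij}\le M$.

Define $v_{ij}\in\R^m$ by $(v_{ij})_k=\int\sin(\omega y_k)\,d\nu_{ij}$. Gaussian integration by parts gives $\E_x[gq_k]=\E_x[\tr(A_k\nabla_x^2g)]$. By \eqref{tensor},
\begin{equation}\label{corr2}
\E[g\Psi]\le\frac C{\sqrt m}\sum_{i,j}a_{ij}|v_{ij}| .
\end{equation}

\emph{Step 3: an entropy bound.}
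We have $d\nu_{ij}/d\gamma_m\le\varrho/a_{ij}$, and there are at most $n^2$ pairs. Using $\log t\le t$ and $a\log(M/a)\le2a\log n+M/n^2$, we obtain
\[
\sum a_{ij}\KL(\nu_{ij}\,|\,\gamma_m)\le\E\Big[\varrho\log\frac\varrho M\Big]+\sum a_{ij}\log\frac M{a_{ij}}\le M(2+2\log n).
\]

Let $\varphi$ be a log-concave density on $\R$, and let $b=|\int\sin(\omega t)\varphi(t)\,dt|\le1$. As $\varphi$ is unimodal, integration by parts gives $b\le2\|\varphi\|_\infty/\omega$. By Theorem \ref{varent},
\[
\KL(\varphi\,|\,\gamma_1)\ge\int\varphi\log\varphi\ge\log\|\varphi\|_\infty-1\ge\log(\omega b/2)-1 .
\]
We multiply by $b$ and use $\KL\ge0$. This gives $b^2\le b\le(\KL(\varphi\,|\,\gamma_1)+3)/\log\omega$.

Apply this to the $m$ coordinate marginals of $\nu_{ij}$, whose relative entropies sum to at most $\KL(\nu_{ij}\,|\,\gamma_m)$. We get
\[
\sum a_{ij}|v_{ij}|^2\le M\,\frac{5m+2\log n}{\log\omega}.
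\]
By \eqref{corr2} and the Cauchy--Schwarz inequality,
\[
\E[g\Psi]\le C\kappa m\Big(\frac{1+m^{-1}\log n}{\log\omega}\Big)^{1/2}.
\]
This contradicts \eqref{corr} if $\log\omega=C_2(1+m^{-1}\log n)$ with a large absolute constant $C_2$. Every network therefore has error at least $\kappa\sqrt m/128\ge c\sqrt m\,n^{-C/d}$. Dividing $f$ by $Cm^{(1-\alpha)/2}$ completes the proof.
\end{proof}

\subsection{General input distributions}

For comparison, we record what tangent hyperplanes give under a moment assumption alone. The proof is Dudley's construction \cite{Dud}, applied on a sequence of balls.

\begin{proposition}[Tangent hyperplanes]\label{tangent}
Let $r>0$, $\alpha\in[0,1]$ and $q>r(1+\alpha)$. For every distribution $\mu$, every convex $f$ and every $n\ge1$,
\[
\Err_{r,\mu}(f,f_n^{\max})\le C_{r,q,\alpha}\,[\nabla f]_\alpha\,\sigma_q(\mu)^{1+\alpha}\,n^{-2/d},
\]
where the constant does not depend on $d$.
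\end{proposition}

\begin{proof}
Normalize so that $\|X\|_q=1$, $[\nabla f]_\alpha=1$ and $\nabla f(0)=0$. Put $\varepsilon=27^2n^{-2/d}$. If $\varepsilon>1$, the tangent hyperplane at $0$ suffices. Assume $\varepsilon\le1$.

For $\varepsilon'\le1$, facts (F1)--(F3), with $D$ equal to $t^{(1-\alpha)/2}$ times the identity, give at most $(9/\sqrt{\varepsilon'})^d$ tangent hyperplanes with error at most $t^{1+\alpha}\varepsilon'$ on $\{|x|\le t\}$. Use this for all $j\ge0$ with $\varepsilon'=4^j\varepsilon\le1$, where $t$ is defined by $t^{q/r-1-\alpha}=4^j$. Add the tangent hyperplane at $0$, whose error outside the largest ball is at most $|x|^{1+\alpha}\le4\varepsilon|x|^{q/r}$. We have used at most $(27/\sqrt\varepsilon)^d=n$ units, and the error at every $x$ is at most $C_{r,q,\alpha}\,\varepsilon\,(1+|x|^{q/r})$.
\end{proof}

\begin{remark}[The gain fails for general $\mu$]
Let $n=(2K)^d$, and let $A$ be a large absolute integer constant. Let $\mu$ be uniform on $N=A^d$ points $x_i$ of the unit ball that are $1/A$-separated. Adding disjoint radial bumps to $|x|^2/2$ gives, for any choice of signs, a convex $f$ with $[\nabla f]_1\le2$ and $f(x_i)=|x_i|^2/2\pm cA^{-2}$.

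Maxima $g$ of $n$ affine functions produce at most $(N+1)^{(d+1)n}<e^{N/8}$ sets $\{i:g(x_i)>|x_i|^2/2\}$. By Hoeffding's inequality, some choice of signs disagrees with each of these sets in at least $N/4$ places. The $\mathbb L^2(\mu)$-error is then bounded below by an absolute constant, whereas Theorem \ref{main}(b) would give $C/\sqrt d$.
\end{remark}

\section{Consequences for options pricing}\label{s2}

The two results below concern the existence of accurate networks. They make no claim about a training algorithm.

\subsection{Path-dependent payoffs}

Let $\mu$ be the law of Brownian motion in $\mathbb L^2([0,1])$. The units are now continuous affine functionals of the path. The quantization error $e_{2,n}(\mu)$ has order $(\log n)^{-1/2}$ \cite{LP}, and this is the rate that the argument of \cite{LPY} gives for a convex Lipschitz payoff.

\begin{proposition}
For $n\ge2$,
\[
\frac c{\log n}\le\sup_f\,\Err_{2,\mu}(f,f_n^{\max})\le\frac C{\log n},
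\]
where the supremum is over convex $1$-Lipschitz functionals on $\mathbb L^2([0,1])$.
\end{proposition}

\begin{proof}
The Karhunen--Lo\`eve coordinates are independent centered Gaussian variables with $s_j=1/(\pi(j-\frac12))\le1/j$. The conditional expectation of $f$ given the first $d$ coordinates is convex and $1$-Lipschitz, and it tends to $f$ in $\mathbb L^2(\mu)$ as $d\to\infty$. By Theorem \ref{main}(c), its approximation error is at most $C\sup_k(e/k)n^{-2/k}\le C/\log n$, uniformly in $d$.

For the lower bound, let $k=2+\lfloor\log n\rfloor$, and let $f_0$ be the $1$-Lipschitz function of Theorem \ref{lower} in dimension $k$. The functional $s_kf_0(x_1/s_1,\dots,x_k/s_k)$ is convex and $1$-Lipschitz. Conditioning on the other coordinates shows that its error is at least $cs_kn^{-C/k}\ge c/\log n$.
\end{proof}

\subsection{Bermudan options}

Let $(X_k)_{0\le k\le N}$ start from a fixed point of $\R^d$ and have independent log-concave increments, as in the Bachelier model. Let $s^2$ be the average variance of the $d$ coordinates of $X_N$, and let the payoffs $g_k$ be convex and $L$-Lipschitz. The value functions $v_k$ and continuation values $c_k$ are defined by
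\[
v_N=g_N,\qquad c_k(x)=\E\,v_{k+1}(x+X_{k+1}-X_k),\qquad v_k=\max(g_k,c_k).
\]

\begin{proposition}
Let $n\ge(2K)^d$. There are maxima $\tilde c_0,\dots,\tilde c_{N-1}$ of $n$ affine functions such that the exercise time $\tau=\min\{k<N:g_k(X_k)\ge\tilde c_k(X_k)\}$, with $\min\emptyset=N$, satisfies
\[
0\le v_0(X_0)-\E\,g_\tau(X_\tau)\le C\,N\,L\,s\,n^{-2/d}.
\]
\end{proposition}

\begin{proof}
By backward induction, $c_k$ is convex and $L$-Lipschitz. For $k\ge1$, the law of $X_k$ is log-concave with $\sigma\le s\sqrt d$. Theorem \ref{main}(b) gives $\tilde c_k$ with $\E|c_k-\tilde c_k|(X_k)\le CLs\,n^{-2/d}$. For $k=0$ we take the constant $c_0(X_0)$. Telescoping gives
\[
v_0(X_0)-\E\,g_\tau(X_\tau)=\sum_{k<N}\E\big[\mathbf 1_{\{\tau>k\}}(g_k-c_k)_+(X_k)+\mathbf 1_{\{\tau=k\}}(c_k-g_k)_+(X_k)\big].
\]
By the definition of $\tau$, the $k$-th integrand is at most $|c_k-\tilde c_k|(X_k)$.
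\end{proof}

\begin{thebibliography}{FMW16}
\small
\bibitem[AXK17]{AXK} B. Amos, L. Xu, J. Z. Kolter. Input convex neural networks. \emph{ICML}, 2017.
\bibitem[BGS15]{BGS} G. Bal\'azs, A. Gy\"orgy, C. Szepesv\'ari. Near-optimal max-affine estimators for convex regression. \emph{AISTATS}, 2015.
\bibitem[BI75]{BI} E. M. Bronshtein, L. D. Ivanov. The approximation of convex sets by polyhedra. \emph{Siberian Math. J.} 16, 1975.
\bibitem[BM11]{BM} S. Bobkov, M. Madiman. Concentration of the information in data with log-concave distributions. \emph{Ann. Probab.} 39, 2011.
\bibitem[BP26]{BP} G. Boutoille, G. Pag\`es. Zador theorem for optimal quantization with respect to Bregman divergences. arXiv:2604.02354.
\bibitem[CGP18]{CGP} G. Calafiore, S. Gaubert, C. Possieri. Log-sum-exp neural networks and posynomial models for convex and log-log-convex data. arXiv:1806.07850.
\bibitem[DNS24]{DNS} A. De, S. Nadimpalli, R. Servedio. Gaussian approximation of convex sets by intersections of halfspaces. \emph{FOCS}, 2024.
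\bibitem[Dud74]{Dud} R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. \emph{J. Approx. Theory} 10, 1974.
\bibitem[FMW16]{FMW} M. Fradelizi, M. Madiman, L. Wang. Optimal concentration of information content for log-concave densities. \emph{High Dimensional Probability VII}, 2016.
\bibitem[GHK26]{GHK} Y. Gorodzha, S. Hoehner, G. Kur. Approximating the Euclidean ball by polytopes: surprising rates in high dimensions. arXiv:2610.34651.
\bibitem[GW18]{GW} J. Grote, E. Werner. Approximation of smooth convex bodies by random polytopes. \emph{Electron. J. Probab.} 23, 2018.
\bibitem[HV93]{HV} T. S. Han, S. Verd\'u. Approximation theory of output statistics. \emph{IEEE Trans. Inform. Theory} 39, 1993.
\bibitem[Kur20]{Kur} G. Kur. Approximation of the Euclidean ball by polytopes with a restricted number of facets. \emph{Studia Math.} 251, 2020.
\bibitem[LP02]{LP} H. Luschgy, G. Pag\`es. Functional quantization of Gaussian processes. \emph{J. Funct. Anal.} 196, 2002.
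\bibitem[LPY24]{LPY} V. Lemaire, G. Pag\`es, C. Yeo. A new Input Convex Neural Network with application to options pricing. arXiv:2411.12854.
\bibitem[LSW06]{LSW} M. Ludwig, C. Sch\"utt, E. Werner. Approximation of the Euclidean ball by polytopes. \emph{Studia Math.} 173, 2006.
\bibitem[Lud99]{Lud} M. Ludwig. Asymptotic approximation of smooth convex bodies by general polytopes. \emph{Mathematika} 46, 1999.
\bibitem[Min62]{Min} G. J. Minty. Monotone (nonlinear) operators in Hilbert space. \emph{Duke Math. J.} 29, 1962.
\bibitem[Pao06]{Pao} G. Paouris. Concentration of mass on convex bodies. \emph{Geom. Funct. Anal.} 16, 2006.
\bibitem[Pis86]{Pis} G. Pisier. Probabilistic methods in the geometry of Banach spaces. \emph{Lecture Notes in Math.} 1206, 1986.
\bibitem[PK26]{PK} Y. Park, Y. Kim. Structure-preserving neural approximation of convex, semiconvex, and quasiconvex functions. arXiv:2611.24325.
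\end{thebibliography}

\appendix
\section{Results used in the proofs}\label{app}

We use Pr\'ekopa's theorem, by which marginals and convolutions of log-concave densities are log-concave, and the following three results.

\begin{theorem}[Concentration of information \cite{BM,FMW}]\label{varent}
Let $X$ have a log-concave density $\varphi$ on $\R^d$. Then
\[
\operatorname{Var}\log\varphi(X)\le d,\qquad\E\log\varphi(X)\ge\log\|\varphi\|_\infty-d .
\]
Moreover, $\P\big(|\log\varphi(X)-\E\log\varphi(X)|\ge t\sqrt d\big)\le2e^{-ct}$ for $t>0$. In particular, $\|\log\varphi(X)-\E\log\varphi(X)\|_r\le Cr\sqrt d$ for $r\ge1$.
\end{theorem}

The sharp variance bound is due to V. H. Nguyen and to L. Wang; a proof is given in \cite{FMW}.

\begin{theorem}[Paouris' inequality \cite{Pao}]\label{paouris}
There is an absolute constant $C_0\ge1$ such that every centered log-concave vector $Y$ in $\R^d$ with identity covariance satisfies $\P(|Y|\ge C_0t\sqrt d)\le e^{-t\sqrt d}$ for all $t\ge1$.
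\end{theorem}

\begin{proposition}[Gaussian Poincar\'e inequality \cite{Pis}]\label{pisier}
If $Y\sim\gamma_d$, $r\ge1$ and $\phi$ is locally Lipschitz and integrable, then $\|\phi(Y)-\E\phi(Y)\|_r\le C\sqrt r\,\big\||\nabla\phi(Y)|\big\|_r$.
\end{proposition}

\end{document}
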